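# A Short Proof of the Laws of the Iterated Logarithm for the Local U–statistic Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giné and Mason obtained compact laws of the iterated logarithm, in the sup norm and in the $L_p$ norms, for the kernel estimator of the density of a function of $m\ge2$ i.i.d. variables. Their hypotheses concern the conditional densities of this function, the entropy of the kernel and the decay of the bandwidth. We prove these laws by writing the whole nonlinear part of the estimator as an average of bilinear forms in random signs and applying Khintchine's inequality twice. No exponential inequality, moment bound or decoupling theorem for U–processes is quoted. The argument needs no regularity of the bandwidth sequence and, for finite $p$, works under milder entropy conditions. A separability clause in the original sup norm statement is left out: it is not needed, and we show that it can fail.

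*Short title:* Short proof of the local U–statistic LIL

*AMS Subject Classifications:* 60F15, 60E15, 62G07.

*Keywords:* U–statistics, law of the iterated logarithm, Khintchine's inequality, kernel density estimation

## 1 Introduction and statements of results

Local U–statistics arise when the density of a function of several observations is estimated by the kernel method. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $(S,\mathcal S)$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. Fix $m\ge2$, a measurable map $g:S^m\to\mathbf R^d$ and a Borel kernel $K:\mathbf R^d\to\mathbf R$. With $I_n^m$ the set of $m$-tuples of distinct elements of $\{1,\dots,n\}$, put
$$\mathbb U_n=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I_n^m}\delta_{(X_{i_1},\dots,X_{i_m})}.$$
We write $\nu f=\int f\,d\nu$. For a function $\phi$ on $\mathbf R^d$, a number $h>0$ and a finite signed measure $\nu$ on $S^m$, set
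$$\phi_h(t)=h^{-1}\phi(h^{-1/d}t),\qquad(\phi\star\nu)(t)=\int\phi(t-g(x))\,\nu(dx).$$
Given bandwidths $h_n>0$ and numbers $0<a\le b<\infty$, the *local U–statistic process* is
$$u_n(t,\lambda)=\sqrt n\,\big(K_{\lambda h_n}\star(\mathbb U_n-P^m)\big)(t),\qquad t\in\mathbf R^d,\ a\le\lambda\le b.\tag{1.1}$$
Two assumptions are in force throughout.

**(CD)** For $1\le i\le m$, the law of $g(X_1,\dots,X_m)$ given $X_i=x$ has a Lebesgue density $f_i(t,x)$ that is measurable in $(t,x)$.

**(KI)** $K\in L_1(\mathbf R^d)$ and $\int K=1$.

Put $\bar f=\sum_{i=1}^mf_i$. Then $f_g=E\bar f(\cdot,X)/m$ is a density of $g(X_1,\dots,X_m)$.

Frees (1994) found that $K_{h_n}\star\mathbb U_n$ can estimate $f_g$ at a point at the rate $n^{-1/2}$. Central limit theorems in function spaces were given by Schick and Wefelmeyer (2004) for sums, and by Giné and Mason (2007a) for general $g$. Giné and Mason (2007b) then proved the compact law of the iterated logarithm [LIL] in the following sense. Here $\log x$ stands for $\log(x\vee e)$, and $L_\infty(\mathbf R^d)$ is the space of bounded functions with the sup norm.

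**Definition 1** *Let $1\le p\le\infty$, and set $\xi=\bar f(\cdot,X)-E\bar f(\cdot,X)$ and*
$$V_n(t)=\sqrt{\frac n{2\log\log n}}\,(P_n-P)\bar f(t,\cdot).$$
*We say that $u_n$ obeys the compact LIL in $L_p(\mathbf R^d)$, uniformly in $a\le\lambda\le b$, if with probability one*
$$\sup_{a\le\lambda\le b}\Big\|\frac{u_n(\cdot,\lambda)}{\sqrt{2\log\log n}}-V_n\Big\|_p\to0\tag{1.2}$$
*and*
$$\{V_n\}\text{ is relatively compact in }L_p(\mathbf R^d),\text{ with cluster set }\mathcal H=\{E[\xi\,\psi(X)]:P\psi^2\le1\}.\tag{1.3}$$

The suprema to which we apply probabilities or expectations are suprema of jointly measurable functions over Borel subsets of Euclidean spaces. They are therefore measurable for the completed probability (Dudley (1999), Section 5.3). In particular, (1.2) is the same as almost sure convergence of the measurable envelopes.

### 1.1 Main results

Let $N(\mathcal F,\mathbf B,\tau)$ be the least number of open balls of radius $\tau$ in $\mathbf B$ that cover $\mathcal F$. A class $\mathcal F$ with envelope $F$ is of *VC type* if there are $A\ge3$ and $v\ge1$ such that
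$$N(\mathcal F,L_2(\nu),\tau)\le\big(A\|F\|_{L_2(\nu)}/\tau\big)^v,\qquad0<\tau\le2\|F\|_{L_2(\nu)},$$
for all probability measures $\nu$ with $\nu F^2<\infty$. A class on $S$ is *$P$-separable* if it has a countable subclass with the following property: for each $n$, outside a single null set, every value $(P_n-P)f$ is a limit of values $(P_n-P)f^{(k)}$, where the $f^{(k)}$ belong to the subclass and tend to $f$ in $L_2(P)$.

**Theorem 1** *Suppose that (CD) and (KI) hold and that*

*a) the class $\mathcal K=\{y\mapsto K(t-\gamma y):\gamma\ge1,\ t\in\mathbf R^d\}$ is of VC type with a bounded envelope;*

*b) $f_g$ is bounded and, for each $i$, the class $\mathcal F_i=\{f_i(t,\cdot):t\in\mathbf R^d\}$ is $P$-separable and $P$-Donsker, $E\sup_tf_i^2(t,X)<\infty$, and*
$$\lim_{\delta\to0}\sup_{|t-t'|\le\delta}\operatorname{Var}\big(f_i(t,X)-f_i(t',X)\big)=0;$$

*c) $h_n\to0$ and $nh_n\log\log n/(\log\log n\vee\log(1/h_n))^2\to\infty$.*

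*Then $u_n$ obeys the compact LIL in $L_\infty(\mathbf R^d)$, uniformly in $a\le\lambda\le b$.*

For a Banach space $\mathbf B$ of functions on $\mathbf R^d$, consider the following condition.

**(E($\mathbf B$))** $K\in\mathbf B$ and, for some $0<\alpha<\beta<\infty$, the set $\mathcal K_{[\alpha,\beta]}=\{K_\lambda:\alpha\le\lambda\le\beta\}$ satisfies
$$\int_0^1\log N(\mathcal K_{[\alpha,\beta]},\mathbf B,\tau)\,d\tau<\infty.$$

**Theorem 2** *Let $2\le p<\infty$. Suppose that (CD) and (KI) hold and that*

*a) $E\|f_i(\cdot,X)-Ef_i(\cdot,X)\|_p^2<\infty$ for each $i$;*

*b) (E($\mathbf B$)) holds with $\mathbf B=L_p(\mathbf R^d)$;*

*c) $h_n\to0$ and $nh_n^{2(p-1)/p}/\log\log n\to\infty$.*

*Then $u_n$ obeys the compact LIL in $L_p(\mathbf R^d)$, uniformly in $a\le\lambda\le b$.*

For $p<2$ we use the measures $\mu_s(dt)=(1+|t|)^s\,dt$.

**Theorem 3** *Let $1\le p<2$ and $s>d(2-p)/p$. Suppose that (CD) and (KI) hold and that*

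*a) $\int(\operatorname{Var}f_i(t,X))^{p/2}\,dt<\infty$ for each $i$;*

*b) $K^2$ and $f_g$ belong to $L_1(\mu_s)$;*

*c) (E($\mathbf B$)) holds with $\mathbf B=L_2(\mu_s)$;*

*d) $h_n\to0$ and $nh_n/\log\log n\to\infty$.*

*Then $u_n$ obeys the compact LIL in $L_p(\mathbf R^d)$, uniformly in $a\le\lambda\le b$.*

These are Theorems 1–3 of Giné and Mason (2007b) with some hypotheses relaxed. That paper also assumes $c^{-1}h_n\le h_{2n}\le ch_n$ for some $c>1$. Its entropy integrals, taken for $[\alpha,\beta]=[a/c,bc]$, have integrands of order $(\log N)^{m/2}$ in Theorem 2 and $(\log N)^m$, for a larger distance, in Theorem 3. Since $m\ge2$, their finiteness implies (E($\mathbf B$)).

**Remark** For $p=\infty$, the original form of Definition 1 also lists $P$-separability of the class $\{\bar f(t,\cdot):t\in\mathbf R^d\}$. This is a property of the chosen versions of the densities. It is immediate from b) if $f_1=\dots=f_m$, but it does not follow from b) in general. Take $P$ uniform on $[0,1]$, $g(x_1,x_2)=x_1+x_2$, and
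$$f_1(t,x)=1_{[0,1)}(t-x),\qquad f_2(t,x)=1_{(0,1]}(t-x).$$
Then b) holds. However, $\bar f(X_1,X_1)=1$, whereas almost surely $\bar f(t,X_1)\in\{0,2\}$ for all $t$ in any given countable set. So separability fails for $n=1$. We have therefore omitted this clause. Both limit statements, (1.2) and (1.3), are proved whether or not it holds.

The difficulty in these theorems is to show that the nonlinear part of $u_n$ is negligible. Giné and Mason (2007b) estimate each of its Hoeffding projections. In the sup norm they combine the exponential inequality of Major (2006), a second moment extension of a bound in Giné and Mason (2007a), and a submartingale inequality. For finite $p$ they use inequalities for Banach space valued U–statistics and, when $p<2$, chaining with two tail regimes. Later bounds for degenerate U–processes include those of Chen and Kato (2020) and Minsker and Yao (2026). Corollary 1 of the latter, proved by generic chaining for Rademacher chaos of every order, gives an estimate of the same order as our Theorem 4. We therefore claim only the proof of that estimate.

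Here this machinery is replaced by Lemma 1, which treats all the projections at once and serves for every $p$. In the sup norm, it is followed by a single net and the Borel–Cantelli lemma along all the integers. For finite $p$, we divide by a random scale before chaining, so that one argument gives both Theorems 2 and 3.

The individual devices are classical:

- The plan of Section 2 and the weights $\mu_s$ come from Giné and Mason (2007a, b). As in the second of these papers, the LIL for i.i.d. sums is quoted for the linear term.
- Averaging over permutations is due to Hoeffding (1963), and the associated reverse martingale appears in Berk (1966). Splitting the indices at random to decouple is familiar from Bourgain and Tzafriri (1987).
- Symmetrization by swapping with an independent sample was used for U–processes by Nolan and Pollard (1987) and Sherman (1994).
- Bounding a random variance by a second symmetrization follows Talagrand (1994) and, for U–processes, Chen and Kato (2020). For chaining with moments, see Dirksen (2015).

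## 2 Main steps for proofs

### 2.1 Linearization

Define the random signed measure
$$R_n=\mathbb U_n-P^m-\sum_{i=1}^mP^{i-1}\times(P_n-P)\times P^{m-i}.$$
By (CD), the image under $g$ of the last sum has density $t\mapsto(P_n-P)\bar f(t,\cdot)$. Hence, with $h=\lambda h_n$ and $*$ the usual convolution,
$$\frac{u_n(\cdot,\lambda)}{\sqrt{2\log\log n}}=K_h*V_n+\sqrt{\frac n{2\log\log n}}\;K_h\star R_n.\tag{2.1}$$
This holds at almost every $t$, and at every $t$ when $K$ is bounded.

### 2.2 Compact LIL

We use two standard forms of the LIL for sums of i.i.d. copies $\xi_j$ of a centered random element $\xi=\xi(X)$. In either of the following cases, the sequence $\sum_{j\le n}\xi_j/\sqrt{2n\log\log n}$ is almost surely relatively compact, and its cluster set is the compact set $\{E[\xi\psi(X)]:P\psi^2\le1\}$.

(i) $\xi$ takes values in a separable Banach space, $E\|\xi\|^2<\infty$, and $n^{-1/2}\sum_{j\le n}\xi_j$ is bounded in probability (Ledoux and Talagrand (1991), Theorems 8.5 and 8.6).

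(ii) $\xi=(f(X)-Pf)_{f\in\mathcal G}$ in $\ell^\infty(\mathcal G)$, where $\mathcal G$ is a $P$-separable, $P$-Donsker class with a square integrable envelope (Ledoux and Talagrand (1989), Theorem 9).

Now let $\xi$ be as in Definition 1. Under hypothesis a) of Theorem 2, $E\|\sum_{j\le n}\xi_j\|_p^2\le C_pnE\|\xi\|_p^2<\infty$, since $L_p$ has type 2. Under hypothesis a) of Theorem 3, Minkowski's inequality gives
$$E\Big\|\sum_{j\le n}\xi_j\Big\|_p^2\le n\big\|(E\xi^2(\cdot))^{1/2}\big\|_p^2<\infty.$$
In both cases (i) yields (1.3).

For Theorem 1, let $\mathcal G=\mathcal F_1+\dots+\mathcal F_m$ consist of all sums $\sum_if_i(t_i,\cdot)$. This class is $P$-separable, since the summands can be approximated one at a time. It has a square integrable envelope and is $P$-Donsker (van der Vaart and Wellner (1996), Example 2.10.7). So (ii) applies. Restriction to $t_1=\dots=t_m$ is a continuous linear map, and (1.3) follows.

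### 2.3 Smoothed empirical process

**Proposition 1** *Under the hypotheses of any of Theorems 1–3, with the corresponding $p$,*
$$\sup_{0<h\le bh_n}\|K_h*V_n-V_n\|_p\to0\quad\text{a.s.}$$

*Proof.* Let
$$\omega(\delta)=\sup\{\|H(\cdot-u)-H\|_p:H\in\mathcal H,\ |u|\le\delta\}.$$
This function is bounded and tends to $0$ with $\delta$. For $p<\infty$, the reason is that $\mathcal H$ is compact and translations form a strongly continuous group of isometries. For $p=\infty$, use hypothesis b) and
$$|H(t)-H(t')|^2\le\operatorname{Var}\big(\bar f(t,X)-\bar f(t',X)\big).$$
Comparing $V_n$ with a nearest point of $\mathcal H$ and using $\int K=1$, we get
$$\|K_h*V_n-V_n\|_p\le(\|K\|_1+1)\operatorname{dist}(V_n,\mathcal H)+\int|K(u)|\,\omega(h^{1/d}|u|)\,du.$$
The distance tends to $0$ a.s. by (1.3). The integral tends to $0$ with $h$ by dominated convergence. q.e.d.

### 2.4 In summary

We have established (1.3). By (2.1) and Proposition 1, each theorem will follow once we show that
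$$\sqrt{\frac n{\log\log n}}\ \sup_{ah_n\le h\le bh_n}\|K_h\star R_n\|_p\to0\quad\text{a.s.}\tag{2.2}$$

## 3 Proof of main results

### 3.1 A bilinear representation of the remainder

Let $X_j^+,X_j^-$, $j\ge1$, be i.i.d. with law $P$, and let $\varepsilon_j$ be independent uniform signs, independent of these variables. We may realize the sample as $X_j=X_j^{\varepsilon_j}$. Then $X_j'=X_j^{-\varepsilon_j}$ is an independent copy of the sample. Write $[\zeta]_q=(E|\zeta|^q)^{1/q}$, and write $[\zeta]_{q,\varepsilon}$ when only the signs are integrated, all the $X_j^\pm$ being held fixed.

For a function of $(X_j,X_j')_{j\ge1}$, let $E'$ denote integration over the $X_j'$. Let $E_n$ denote $E'$ followed by averaging over the permutations of $X_1,\dots,X_n$. Thus $E_n$ is conditional expectation given the events of $\sigma(X_j:j\ge1)$ that are invariant under these permutations. These $\sigma$-fields decrease with $n$, so Doob's inequality gives
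$$\Pr\Big\{\sup_nE_n\zeta>x\Big\}\le E\zeta/x,\qquad\zeta\ge0,\ x>0.\tag{3.1}$$

Fix $r\ge1$ and split $\{1,\dots,mr\}$ into blocks $\Gamma_1,\dots,\Gamma_m$ of size $r$. Set
$$Q_i=\frac1r\sum_{j\in\Gamma_i}\delta_{X_j},\qquad Q_i'=\frac1r\sum_{j\in\Gamma_i}\delta_{X_j'},\qquad\bar Q_i=\frac{Q_i+Q_i'}2,$$
and let $Q$, $Q'$, $\bar Q$ be the respective products over $i=1,\dots,m$. Given the $X_j^\pm$, the probability measure $\bar Q$ does not depend on the signs.

For $J\subset\{1,\dots,m\}$, let $D_J$ be the product measure whose $i$-th factor is $Q_i-Q_i'$ if $i\in J$, and $Q_i'$ otherwise. Expanding the product gives $Q=\sum_JD_J$. Define
$$D^{(1)}=\sum_{|J|\ge1}D_J=Q-Q',\qquad D^{(2)}=\sum_{|J|\ge2}D_J=Q-Q'-\sum_{i=1}^mD_{\{i\}}.$$

**Lemma 1** *For $n\ge mr$,*
$$R_n=E_nD^{(2)}.\tag{3.2}$$
*For $k=1,2$, $q\ge2$ and any measurable $f:S^m\to\mathbf R$,*
$$|D^{(k)}f|\le4^m(\bar Qf^2)^{1/2},\tag{3.3}$$
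$$[D^{(k)}f]_{q,\varepsilon}\le4^m(q/r)^{k/2}(\bar Qf^2)^{1/2}.\tag{3.4}$$

*Proof.* By independence of the blocks,
$$E'D^{(2)}=Q-P^m-\sum_{i=1}^mP^{i-1}\times(Q_i-P)\times P^{m-i}.$$
Averaging over permutations turns $Q_i$ into $P_n$. It turns $Q$ into $\mathbb U_n$, because each atom of $Q$ involves $m$ distinct indices. This proves (3.2).

It now suffices to prove (3.3) and (3.4) for a single $D_J$ with $|J|\ge k$, with $2^m$ in place of $4^m$. The $i$-th factor of $D_J$ is dominated in absolute value by $2\bar Q_i$. Hence $|D_Jf|\le2^m\bar Q|f|$, which gives (3.3).

For (3.4), choose $k$ elements of $J$, say $1,\dots,k$ to simplify notation, and condition on the signs in all the other blocks. Since
$$Q_i-Q_i'=\frac1r\sum_{j\in\Gamma_i}\varepsilon_j\big(\delta_{X_j^+}-\delta_{X_j^-}\big),$$
we have
$$D_Jf=r^{-k}\sum_{\mathbf j\in\Gamma_1\times\dots\times\Gamma_k}\varepsilon_{j_1}\cdots\varepsilon_{j_k}\,c_{\mathbf j}$$
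with fixed coefficients satisfying $|c_{\mathbf j}|\le2^m\bar Q^{\mathbf j}|f|$. Here $\bar Q^{\mathbf j}$ is $\bar Q$ with its $i$-th factor replaced by $\frac12(\delta_{X_{j_i}^+}+\delta_{X_{j_i}^-})$ for $i\le k$. These probability measures have average $\bar Q$, so
$$\sum_{\mathbf j}c_{\mathbf j}^2\le4^mr^k\,\bar Qf^2.$$
For $k=1$, we conclude by Khintchine's inequality $[\sum\varepsilon_jc_j]_{q,\varepsilon}^2\le q\sum c_j^2$. For $k=2$, we apply it twice, with the triangle inequality in $L_{q/2}$ in between:
$$\Big[\sum_{j\in\Gamma_1}\varepsilon_j\sum_{l\in\Gamma_2}\varepsilon_lc_{jl}\Big]_{q,\varepsilon}^2\le q\sum_{j\in\Gamma_1}\Big[\sum_{l\in\Gamma_2}\varepsilon_lc_{jl}\Big]_{q,\varepsilon}^2\le q^2\sum_{j,l}c_{jl}^2.$$
The resulting bounds do not depend on the signs on which we conditioned. q.e.d.

### 3.2 Proof of Theorem 1

#### 3.2.1 The ingredient: a moment bound

**Theorem 4** *Let $\mathcal F$ be a class of functions $S^m\to[-1,1]$, parametrized in a jointly measurable way by a Borel subset of a Euclidean space. Assume $N(\mathcal F,L_2(\nu),\tau)\le(A/\tau)^v$ for $0<\tau\le1$ and all probability measures $\nu$. If $n\ge m$, $q\ge2\log n$ and $\sigma>0$ satisfies*
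$$\sigma^2\ge\frac qn\vee\sup_{f\in\mathcal F}P^mf^2,$$
*then, for a constant $C=C(m,A,v)$,*
$$\Big[\sup_{f\in\mathcal F}|R_nf|\Big]_q\le\frac{Cq\sigma}n.$$

*Proof.* The constant $C$ may change from line to line. Take $r=\lfloor n/m\rfloor\ge n/(2m)$ and put
$$Z=\sigma\vee\sup_f(\bar Qf^2)^{1/2}.$$
This variable is bounded, and $Z\ge\sigma\ge n^{-1/2}$.

Fix the $X_j^\pm$. Choose $\mathcal N\subset\mathcal F$, with at most $(2An^2)^v$ elements, that is $n^{-2}$-dense in $\mathcal F$ for the norm of $L_2(\bar Q)$. The $L_q$ norm of a maximum over $\mathcal N$ is at most $|\mathcal N|^{1/q}\le C$ times the largest of the individual norms. Using (3.4) on $\mathcal N$ and (3.3) for the approximation error, we obtain
$$\Big[\sup_f|D^{(2)}f|\Big]_{q,\varepsilon}\le C\frac qnZ+\frac C{n^2}\le C\frac qnZ.\tag{3.5}$$
The same net serves for the squares, since $|f^2-f_0^2|\le2|f-f_0|$ and $f^4\le f^2$ for $f,f_0\in\mathcal F$. Hence
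$$\Big[\sup_f|D^{(1)}f^2|\Big]_{q,\varepsilon}\le C\sqrt{\frac qn}\,Z+\frac C{n^2}\le C\sigma Z.\tag{3.6}$$

Now $\bar Q$ is the average of $2^m$ measures, each distributed as $Q$, and $Q=P^m+E'D^{(1)}$. By Jensen's inequality and (3.6),
$$[Z]_q^2\le[Z^2]_q\le\sigma^2+\Big[\sup_fQf^2\Big]_q\le2\sigma^2+\Big[\sup_f|D^{(1)}f^2|\Big]_q\le2\sigma^2+C\sigma[Z]_q.$$
Thus $[Z]_q\le C\sigma$. Finally, (3.2), Jensen's inequality and (3.5) give
$$\Big[\sup_f|R_nf|\Big]_q\le\Big[\sup_f|D^{(2)}f|\Big]_q\le C\frac qn[Z]_q\le\frac{Cq\sigma}n.$$
q.e.d.

#### 3.2.2 Completion of the proof of Theorem 1

Let $M$ bound the envelope of $\mathcal K$. For each $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge(\log n)/n$, consider
$$\mathcal C_\eta=\big\{M^{-1}K\big(h^{-1/d}(t-g(\cdot))\big):t\in\mathbf R^d,\ \eta/2\le h\le\eta\big\}.$$
Hypothesis a), applied to the measures $\nu\circ g^{-1}$, shows that these classes satisfy the covering condition of Theorem 4, all with the same $A$ and $v$. As $K$ is bounded and integrable, $\|K\|_2<\infty$, and
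$$P^mf^2\le M^{-2}\|K\|_2^2\,\|f_g\|_\infty\,\eta,\qquad f\in\mathcal C_\eta.$$
So Theorem 4 applies with $q=3\log n$ and with $\sigma^2$ a fixed multiple of $\eta$. By Markov's inequality, for some $C$ independent of $n$ and $\eta$,
$$\Pr\Big\{\sup_{f\in\mathcal C_\eta}|R_nf|>C\sqrt\eta\,\frac{\log n}n\Big\}\le e^{-q}\le n^{-3}.$$
There are at most $n$ values of $\eta$. The Borel–Cantelli lemma therefore gives
$$\sup_{(\log n)/n\le h\le1}\sqrt h\,\|K_h\star R_n\|_\infty=O\Big(\frac{\log n}n\Big)\quad\text{a.s.}\tag{3.7}$$

Hypothesis c) implies
$$\frac{nh_n\log\log n}{(\log n)^2}\to\infty.\tag{3.8}$$
Indeed, if $h_n\ge n^{-1/2}$, this ratio is at least $\sqrt n/(\log n)^2$. Otherwise $\log(1/h_n)\ge\frac12\log n$, and the ratio is at least a quarter of the one in c).

By (3.8) and $h_n\to0$, the interval $[ah_n,bh_n]$ eventually lies in the range of (3.7). The left side of (2.2) is then almost surely $O\big(\log n/\sqrt{nh_n\log\log n}\big)$, which tends to $0$ by (3.8). q.e.d.

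### 3.3 Proof of Theorems 2 and 3

Put $\bar p=p\vee2$ and $\kappa=1-1/\bar p$. In the case of Theorem 2, set $s=0$. In both theorems the space in (E($\mathbf B$)) is then $\mathbf B=L_{\bar p}(\mu_s)$, and the bandwidth condition reads
$$h_n\to0,\qquad nh_n^{2\kappa}/\log\log n\to\infty.\tag{3.9}$$
Moreover $\|\phi\|_p\le C\|\phi\|_{\mathbf B}$. For $p<2$ this is Hölder's inequality, since $(1+|t|)^{-sp/(2-p)}$ is integrable. It is thus enough to prove (2.2) for the norm of $\mathbf B$.

Let $w=(1+|g|)^s$, so that $P^mw=\int f_g\,d\mu_s<\infty$. A change of variables and the inequality $1+|y+z|\le(1+|y|)(1+|z|)$ give
$$\|\phi_\eta(\cdot-g(x))\|_{\mathbf B}\le\eta^{-\kappa}w(x)^{1/2}\|\phi\|_{\mathbf B},\qquad0<\eta\le1.\tag{3.10}$$
Hence, for $r\ge1$ and $0<\eta\le1$,
$$Y(\phi)=\frac{r\eta^\kappa}{(\bar Qw)^{1/2}}\,\|\phi_\eta\star D^{(2)}\|_{\mathbf B}$$
is a random continuous seminorm on $\mathbf B$. Set $\zeta_{r,\eta}=\sup_{\alpha\le\lambda\le\beta}Y(K_\lambda)$.

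**Lemma 2** *Under (E($\mathbf B$)), there is a constant $C_0$ such that $[\zeta_{r,\eta}]_q\le C_0q$ for all $q\ge\bar p$, $r\ge1$ and $0<\eta\le1$.*

*Proof.* Fix the $X_j^\pm$. Use Minkowski's inequality (as $q\ge\bar p$), then (3.4) at each $t$, and then the triangle inequality in $L_{\bar p/2}(\mu_s)$:
$$\begin{aligned}\big[\|\phi_\eta\star D^{(2)}\|_{\mathbf B}\big]_{q,\varepsilon}&\le\frac{4^mq}r\,\Big\|\big((\phi_\eta)^2\star\bar Q\big)^{1/2}\Big\|_{\mathbf B}\\&\le\frac{4^mq}r\Big(\int\|\phi_\eta(\cdot-g(x))\|_{\mathbf B}^2\,\bar Q(dx)\Big)^{1/2}.\end{aligned}$$
By (3.10), $[Y(\phi)]_{q,\varepsilon}\le4^mq\|\phi\|_{\mathbf B}$. For a finite set $T\subset\mathbf B$, this bound with the exponent $q+\log|T|$ yields
$$\Big[\max_{\phi\in T}Y(\phi)\Big]_{q,\varepsilon}\le4^me\,(q+\log|T|)\max_{\phi\in T}\|\phi\|_{\mathbf B}.\tag{3.11}$$

For $k\ge0$, cover $\mathcal K_{[\alpha,\beta]}$ by $N_k=N(\mathcal K_{[\alpha,\beta]},\mathbf B,2^{-k})$ balls of radius $2^{-k}$. For $\phi\in\mathcal K_{[\alpha,\beta]}$, let $\pi_k\phi$ be the center of one of these balls that contains $\phi$, and let $\pi_{-1}\phi=0$. Then
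$$\phi=\sum_{k\ge0}(\pi_k\phi-\pi_{k-1}\phi).$$
As $\phi$ varies, the $k$-th term takes at most $N_k^2$ values, all of norm at most $C2^{-k}$. By (3.11) and (E($\mathbf B$)),
$$[\zeta_{r,\eta}]_{q,\varepsilon}\le C\sum_{k\ge0}2^{-k}(q+\log N_k)\le C_0q.$$
The right side does not depend on the $X_j^\pm$. q.e.d.

We can now finish the proof of the two theorems. Let $\eta_k=(\alpha/\beta)^k$ and, for large $l$, let $r_l=\lfloor2^l/m\rfloor$ and $q_l=3\log l\ge\bar p$. Suppose that $2^l\le n<2^{l+1}$ and $1/n\le h\le\beta$. Then $h=\lambda\eta_k$ for some $\lambda\in[\alpha,\beta]$ and $0\le k\le C_1l$, where $C_1=C_1(\alpha,\beta)$, and $K_h=(K_\lambda)_{\eta_k}$.

Take $r=r_l$. Since $K$ is integrable, (3.2) and Fubini's theorem give $K_h\star R_n=E_n(K_h\star D^{(2)})$ almost everywhere. By the Minkowski and Cauchy–Schwarz inequalities,
$$h^\kappa\|K_h\star R_n\|_{\mathbf B}\le\frac{\beta^\kappa}{r_l}\big(E_n\zeta_{r_l,\eta_k}^2\big)^{1/2}\big(E_n\bar Qw\big)^{1/2}.\tag{3.12}$$
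We bound both conditional expectations with (3.1).

For the first, Lemma 2 gives
$$\Pr\Big\{\sup_nE_n\zeta_{r_l,\eta_k}^{q_l}>(eC_0q_l)^{q_l}\Big\}\le e^{-q_l}=l^{-3}.$$
These probabilities are summable over the pairs $(l,k)$ with $k\le C_1l$. By the Borel–Cantelli lemma and Jensen's inequality, almost surely
$$\big(E_n\zeta_{r_l,\eta_k}^2\big)^{1/2}\le3eC_0\log l$$
for all large $l$, all $k\le C_1l$ and all $n$.

For the second, $\bar Qw$ is the average over $\mathbf j\in\Gamma_1\times\dots\times\Gamma_m$ of the variables
$$W_{\mathbf j}=\Big(\prod_{i=1}^m\tfrac12\big(\delta_{X_{j_i}}+\delta_{X_{j_i}'}\big)\Big)w.$$
By symmetry, $E_nW_{\mathbf j}=E_nW$, where $W=W_{(1,\dots,m)}$. Thus $E_n\bar Qw=E_nW$, whatever the value of $r\le n/m$. Since $EW=P^mw<\infty$, (3.1) shows that this sequence is almost surely bounded.

Substituting both bounds in (3.12), we obtain
$$\sup_{1/n\le h\le\beta}h^\kappa\|K_h\star R_n\|_{\mathbf B}=O\Big(\frac{\log\log n}n\Big)\quad\text{a.s.}\tag{3.13}$$
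As $2\kappa\ge1$, (3.9) implies $nh_n\to\infty$, so $[ah_n,bh_n]$ eventually lies in the range of (3.13). The left side of (2.2) is then almost surely $O\big(\sqrt{\log\log n/(nh_n^{2\kappa})}\big)$, which tends to $0$ by (3.9). This proves Theorems 2 and 3. q.e.d.

## References

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37**, 51–58.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**, 137–224.

Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probab. Th. Rel. Fields* **176**, 1097–1163.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* **20**, no. 53.

Dudley, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press.

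Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

Giné, E. and Mason, D. M. (2007a). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

Giné, E. and Mason, D. M. (2007b). Laws of the iterated logarithm for the local U-statistic process. *J. Theoret. Probab.* **20**, 457–485.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Ledoux, M. and Talagrand, M. (1989). Comparison theorems, random geometry and some limit theorems for empirical processes. *Ann. Probab.* **17**, 596–631.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Major, P. (2006). An estimate on the supremum of a nice class of stochastic integrals and U-statistics. *Probab. Th. Rel. Fields* **134**, 489–537.

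Minsker, S. and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* **15**, 780–799.

Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.* **16**, 925–935.

Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* **22**, 439–459.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22**, 28–76.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
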